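# A lower bound for randomized Newton-type methods for linear variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many projections can be saved in a monotone linear variational inequality by solving linear systems. We consider randomized methods that access the matrix only through products and exact Newton solves. They work in $T$ rounds of at most $b$ linear steps, with arbitrary computation between rounds. If $n\geqslant Cb(T+\log n)^C$, for an absolute constant $C$, their worst-case relative residual on symmetric positive definite complementarity problems of even order $n$ is at least of order $1/T$. A projection method with one solve per round attains this order. For linear programs accessed through weighted least squares with weights in $[1/\kappa,\kappa]$, we show that $n^{\Omega(\delta)}$ rounds are needed whenever $b\log(2\kappa)\leqslant n^{1-\delta}$. The exponents of $n$ are not claimed to be sharp.

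*Keywords:* Linear variational inequality; Linear complementarity problem; Newton method; Randomized lower bound

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$ be positive semidefinite, $q\in\mathbb R^n$, and $\Omega$ a closed convex set. The solutions $u^*$ of the linear variational inequality

$$u\in\Omega,\qquad (v-u)^{\mathrm T}(Mu+q)\geqslant0\quad\text{for all }v\in\Omega \tag{1}$$

are the zeros of the residual $e(u)=u-P_\Omega[u-(Mu+q)]$. When $\Omega$ is the nonnegative orthant, (1) is the linear complementarity problem (LCP) and $e(u)=\min(u,Mu+q)$.

He [9] solved (1) with one projection and two matrix-vector products per iteration. As a remedy for slow convergence he proposed the Newton-like step $u\mapsto u-\alpha(I+M)^{-1}e(u)$, which he analysed in the norm $\|u\|_G=\|(I+M)u\|$. This step spends more on linear algebra in the hope of needing fewer iterations. Active-set, semismooth Newton and interior-point methods make the same trade. Interior-point methods need $O(\sqrt n)$ Newton steps per digit of accuracy [10]. Better bounds are known for low-rank linear programs, using randomization [11], and for M-matrices [19].

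How far can the trade go? Could a randomized method, perhaps solving very many systems at a time, finish in polylogarithmically many iterations? We show that it cannot if it sees $M$ only through products and solves. Section 2 defines methods with $T$ rounds of $b$ linear steps. For even $n$ we prove two results.

* If $n\geqslant Cb(T+\log n)^C$, every such method has $\|e(u)\|\geqslant\|u^0-u^*\|_G/(280T)$ with probability at least $0.9$ on some symmetric positive definite LCP (Theorem 2). An anchored form of He's step achieves $\|u^0-u^*\|_G/T$ with $b=1$.
* If $n\geqslant Cb(T+\log n)^C\log(2\kappa)$, every such method based on weighted least squares with weights in $[1/\kappa,\kappa]$ fails, with probability at least $0.9$, on some well-conditioned feasible linear program (Theorem 3).

Thus $n^{\Omega(\delta)}$ rounds are needed for the LCP even with $n^{1-\delta}$ exact solves in each round.

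The earlier lower bounds known to us are of three kinds. Those for matrix-vector products [3, 8, 14, 17] do not allow linear solves. Those for parallel or second-order convex minimization [2, 4, 13] hide the nonlinearity in an unknown function, whereas ours is the known orthant. Those for interior-point methods [1, 18] restrict the path that the method follows.

We borrow the idea of a hidden chain from [13] and the use of likelihood ratios against adaptive queries from [17]. Planting sparse vectors in a random subspace is a known model [7]. Bounding a density by a mixture of product measures is familiar from nonlinear large deviations [5].

Throughout, $\Pi_E$ is the orthogonal projector on a subspace $E$, and $H|_E=U^{\mathrm T}HU$ for an orthonormal basis $U$ of $E$. The vector $|z|$ is taken entrywise and $\mathbf 1$ is the vector of ones. The dimension $n$ is even, and all decision rules are measurable.

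## 2. The methods and the test problems

A *Newton query* is a pair $(K,r)$, with $K$ symmetric and $0\preceq K\preceq I$. Its answer is $(v,Mv)$, where

$$(I-K)v+KMv=r. \tag{2}$$

The choice $K=0$ gives a product with $M$. Diagonal $K$ gives the systems of interior-point, smoothing, semismooth Newton and active-set methods. General $K$ gives solves with $H+M$ for any symmetric $H\succeq0$.

**Definition.** A *$(T,b)$-method* is given $q$ and a starting point $u^0$, runs $T$ rounds, and outputs a vector. Before each round it writes a program of at most $b$ steps, using randomness and any computation on the earlier answers. Each step forms a vector $r$ as a prescribed affine function of the vectors returned by earlier steps. It then returns either

1. the answer to $(K,r)$, for a prescribed $K$; or
2. the vector $cr$, where the number $c$ may depend in any way on everything seen so far.

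One round can therefore solve $b$ different Newton systems, or run order $b$ steps of a preconditioned conjugate gradient iteration. Any number of projections or other nonlinear operations may be performed between rounds.

**Anchored projection algorithm.** Given $u^0$, for $t=0,1,\ldots$ set

$$u^{t+1}=\frac1{t+2}u^0+\frac{t+1}{t+2}\bigl[u^t-2(I+M)^{-1}e(u^t)\bigr]. \tag{3}$$

In the variable $(I+M)u+q$, the map in brackets is the nonexpansive Peaceman–Rachford map. Lieder [12] proved that this anchoring of a nonexpansive map $F$ gives $\|z^t-F(z^t)\|\leqslant2\|z^0-z^*\|/(t+1)$ for every fixed point $z^*$. Allowing one round for $Mu^0$, we obtain a $(T,1)$-method with

$$\|e(u)\|\leqslant\|u^0-u^*\|_G/T \tag{4}$$

for every solvable problem (1).

We shall prove the lower bounds for a second kind of query. Let $L\subset\mathbb R^n$ be an unknown subspace of dimension $n/2$. A *subspace query* is a pair $(H,r)$, with $H$ symmetric and $\kappa^{-1}I\preceq H\preceq\kappa I$. Its answer is the unique pair

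$$x\in L,\qquad y\in L^\perp,\qquad Hx+y=r. \tag{5}$$

For diagonal $H$ this is the weighted least-squares system of linear programming. We define $(T,b)$-methods with subspace queries in the same way.

Let $X$ and $Y$ be the spans of the vectors $x$ and $y$ received so far, and put

$$Z=X\oplus Y,\qquad \Gamma=\Pi_X-\Pi_Y.$$

A query is *redundant* if $r\in HX+Y$, since its answer is then already known.

Given $T,b,\kappa$, fix

$$J=2T+5,\qquad k=(T+2)b,\qquad m=\lceil C_0(T+\log n)^2\rceil,$$

$$p=m^{-6},\qquad \beta=m^6,\qquad \gamma=m^{-C_1},\qquad \epsilon=\gamma^8,\qquad N=n\epsilon^2,$$

where $C_0$ and $C_1$ are large absolute constants. The symbol $O^*(\cdot)$ hides a factor $m^{O(1)}$ whose exponent does not depend on $C_1$. Any fixed positive power of $\gamma$ therefore absorbs such a factor. We assume

$$n\geqslant Cb(T+\log n)^C\log(2\kappa), \tag{6}$$

with $C$ so large that $k\log(2\kappa)\leqslant\gamma^4N$. "With high probability" means with probability tending to one, uniformly, as $C_0\to\infty$.

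Let $\sigma_1,\ldots,\sigma_{m+1}\in\{0,\pm1\}^n$ have independent entries, equal to $1$ and to $-1$ with probability $p/2$ each. Put

$$a_j=\frac{\sigma_j}{\sqrt{pn}},\qquad s_j=\frac{|\sigma_j|-p\mathbf 1}{\sqrt{p(1-p)n}}.$$

Each coordinate of $\sqrt n(a_j,s_j)$ is a random vector in $\mathbb R^2$ with mean zero, identity covariance and entries bounded by $p^{-1/2}$.

Apply Gram–Schmidt to $a_1,s_1,a_2,s_2,\ldots$ to obtain $\hat a_1,\hat s_1,\ldots$, using a fixed rule in case of dependence. Call $\sigma$ *regular* if every vector is within $\gamma\epsilon$ of its hatted version. The entries of the Gram matrix have variance $O^*(1/n)$, so $\sigma$ is regular with high probability.

For $1\leqslant j\leqslant m$, *link $j$* is the pair

$$v_j=(\hat s_j+\hat a_{j+1})/\sqrt2,\qquad v_j'=(\hat s_j-\hat a_{j+1})/\sqrt2.$$

Let $B_j$ multiply $v_j$ by $\beta$ and $v_j'$ by $1/\beta$, and fix their orthogonal complement. Let $L_0$ be a uniformly random subspace of dimension $n/2$, independent of $\sigma$. Write $\mathbb P_i$ for probability when $L=B_1\cdots B_iL_0$. Our test distribution is $\mathbb P=\mathbb P_m$. Under it, with high probability,

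$$\operatorname{dist}(v_j,L)\leqslant2/\beta,\qquad \operatorname{dist}(v_j',L^\perp)\leqslant2/\beta\qquad\text{for all }j. \tag{7}$$

Indeed, by Chebyshev's inequality the compression of $\Pi_{L_0}$ to the span of the links is within $1/4$ of $I/2$. So $L_0$ contains a vector $v_j+w$ with $w$ orthogonal to all links and $\|w\|\leqslant2$. Then $v_j+w/\beta\in L$. The argument for $v'_j$ is the same.

By (7), a vector of $L$ has nearly the same component along $a_{j+1}$ as along $s_j$. Nonnegativity will in turn force a component along $|a_{j+1}|\approx s_{j+1}$. A solution must therefore involve the later links as well as the first. We measure a method's knowledge of link $j$ by

$$\zeta_j=\bigl(\|\Pi_Z\hat s_j\|^2+\|\Pi_Z\hat a_{j+1}\|^2\bigr)^{1/2}.$$

## 3. Lower bounds

We show that a round uncovers at most two links. Lemma 1 computes the likelihood of the answers. Lemma 2 shows that linear steps cannot produce $s_j$ from $a_j$. Lemma 3 shows that small values of $\zeta_j$ are in fact much smaller. A continuity argument then prevents them from becoming large.

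Besides Hoeffding's inequality, we use three known facts.

**(F1)** [6] If $E$ is a uniform $d$-dimensional subspace of $\mathbb R^{2d}$ and $B$ is symmetric positive definite, then $BE$ has density $L\mapsto[\det B\cdot\det(B^{-2}|_L)]^{-d}$ with respect to the uniform law.

**(F2)** (Hanson–Wright [16]) If $\xi$ has independent mean-zero entries bounded by $A$, then
$$\mathbb P\bigl(|\xi^{\mathrm T}R\xi-\mathbb E\xi^{\mathrm T}R\xi|>t\bigr)\leqslant2\exp\Bigl(-c\min\Bigl\{\frac{t^2}{A^4\|R\|_F^2},\frac t{A^2\|R\|}\Bigr\}\Bigr).$$

**(F3)** [15, 20] A family of $P\geqslant d$ real polynomials of degree at most $D$ in $d$ variables has at most $O(DP)^d$ sign patterns.

A *procedure* is any deterministic rule making at most $k$ adaptive subspace queries. Its *transcript* is the list of queries and answers. Let $\mu_{X,Y}$ be the uniform law on the $n/2$-dimensional subspaces $L$ with $X\subset L\subset Y^\perp$.

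**Lemma 1.** *Fix a procedure. Let $B$ be symmetric, with eigenvalues in $[1/\beta,\beta]$ and $\operatorname{rank}(B-I)\leqslant2m$.*

(a) *If the procedure is run on $L=BL_0$, the conditional law of $L$ given the transcript has density proportional to*
$$\det(B^{-2}|_L)^{-n/2}\prod_l\det(H_l|_L)$$
*with respect to $\mu_{X,Y}$. The product is over the nonredundant queries.*

(b) *Run the procedure on $L_0$ and put*
$$\Lambda_B=\bigl[\det(B^{-2}|_X)\det(B^2|_Y)\bigr]^{-n/4}.$$
*There is a symmetric positive definite $\tilde B$, determined by $B,X,Y$, with $\operatorname{range}(\tilde B-I)\subset\Pi_{Z^\perp}\operatorname{range}(B-I)$, such that for every function $g\geqslant0$*
$$\mathbb E\,g(BL_0)=e^{O(km\log(\kappa\beta))}\,\mathbb E\bigl[\Lambda_B\,g(\tilde BL_0)\bigr]. \tag{8}$$
*The subspaces $L_0$ and $\tilde BL_0$ give the same transcript.*

**Proof.** (a) Let $\mu^H_{X,Y}$ be the uniform law on the same set of subspaces when $Y^\perp/X$ carries the quotient of the inner product $H$. By (F1),

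$$d\mu^H_{X,Y}/d\mu_{X,Y}\propto\det(H|_L)^{-(n/2-\dim X)}.$$

The vector $x$ in (5) is the $H$-orthogonal projection of $H^{-1}r$ on $L$. By rotational invariance, conditioning $\mu^H_{X,Y}$ on the answer to a nonredundant query gives $\mu^H_{X',Y'}$. Here $X'$ and $Y'$ are the new spans, each almost surely one dimension larger. The exponent above changes by one, which leaves a factor $\det(H|_L)$. Induction proves (a) for $B=I$, and (F1) gives the general case.

(b) Let $\tilde B$ be the identity on $Z$. On $Z^\perp$ define it by the Schur complement

$$z^{\mathrm T}\tilde B^{-2}z=\min_{x\in X}(z+x)^{\mathrm T}B^{-2}(z+x).$$

Then $\tilde B-I$ has the stated range, and the eigenvalues of $\tilde B$ lie in $[1/\beta,\beta]$. For $X\subset L\subset Y^\perp$, the Schur and Jacobi determinant identities give

$$\det(B^{-2}|_L)=\det(B^{-2}|_X)\det(\tilde B^{-2}|_L),\qquad 
\det\tilde B^{-2}=\frac{\det(B^2|_Y)}{(\det B)^2\det(B^{-2}|_X)}.$$

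Hence the density of $BL_0$ at such an $L$ is $\Lambda_B\chi(L)^{n/2}$, where $\chi(L)=[\det\tilde B\cdot\det(\tilde B^{-2}|_L)]^{-1}$. By (F1) in $Z^\perp$, the image of $\mu_{X,Y}$ under $\tilde B$ has density $\chi^{n/2-\dim X}$. Let $f$ be the conditional density of $L_0$ from (a). Then

$$\int\chi^{n/2}fg\,d\mu_{X,Y}=\int(\chi^{\dim X}fg)(\tilde BL)\,d\mu_{X,Y}(L).$$

By eigenvalue interlacing, $\chi=e^{O(m\log\beta)}$. Since $L\cap\tilde BL$ has codimension at most $2m$ in both spaces, interlacing also gives $f(\tilde BL)/f(L)=\kappa^{O(km)}$. This proves (8). Finally $X\subset\tilde BL_0\subset Y^\perp$, so all answers remain valid. □

We record two consequences. First take $g=1$ and $B=e^D$, with $D$ symmetric of rank at most two and $\|D\|\leqslant1$. The inequalities $\log\det A\leqslant\operatorname{tr}(A-I)$ and $e^{2t}\leqslant1+2t+2t^2e^{2|t|}$ show that, for a run on $L_0$,

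$$\mathbb E\exp\Bigl(\frac n2\operatorname{tr}(D\Gamma)-\frac n2e^{2\|D\|}\|D\Pi_Z\|_F^2\Bigr)\leqslant e^{O^*(\gamma N)}. \tag{9}$$

Next let $B$ be a product of distinct $B_j$, each with $\zeta_j\leqslant\epsilon$. Expanding the log-determinants to first order gives

$$\log\Lambda_B\leqslant n\sum_jE_j+O^*(\gamma N), \tag{10}$$

where

$$4E_j=(1-\beta^{-2})\bigl(\|\Pi_Xv_j\|^2+\|\Pi_Yv_j'\|^2\bigr)-(\beta^2-1)\bigl(\|\Pi_Yv_j\|^2+\|\Pi_Xv_j'\|^2\bigr). \tag{11}$$

With $\rho=(\beta^2-1)/(\beta^2+1)$, the same quantity is

$$E_j=\frac12\|\Pi_Z\hat a_{j+1}\|^2-\frac{\|\Pi_Z\hat a_{j+1}-\rho\Gamma\hat s_j\|^2}{2(1-\rho^2)}. \tag{12}$$

We shall also *remove the first $i-1$ links* by a change of coordinates. Fix $\sigma_1,\ldots,\sigma_i$ and put $A=B_1\cdots B_{i-1}$. Replace $(L,x,y,H,r)$ by $(A^{-1}L,A^{-1}x,Ay,AHA,Ar)$. This preserves (5) and replaces $\kappa$ by $\kappa\beta^2$. For every vector $\phi$ fixed by $A$, it changes $\|\Pi_Z\phi\|$ by a factor between $1/\beta$ and $\beta$. In the new coordinates $\mathbb P_{i-1}$ is a run on $L_0$.

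**Lemma 2.** *Let $(a,s)$ be distributed as $(a_j,s_j)$. Let $A(c)$ be a fixed $n\times(n+1)$ matrix of polynomials of degree at most $n$ in $c\in\mathbb R^d$, where $1\leqslant d\leqslant n$, and let $\nu\geqslant1$. Except with probability $n^{O(d)}e^{-\Omega(p^2\nu)}$,*

$$|s^{\mathrm T}z|\leqslant O(\sqrt{\nu/n})\,\|z\|\qquad\text{for all }z=A(c)\binom{a}{n^{-1/2}},\quad c\in\mathbb R^d.$$

**Proof.** Multiply the column $(a,n^{-1/2})$ by an independent random sign and call it $\bar a$. This does not change the event. The entries of $\bar a$ are independent and symmetric, with variance $1/n$. For $A=tA(c)$, $t>0$, put

$$R=I-(I+A^{\mathrm T}A)^{-1},\qquad R'=I-(I+AA^{\mathrm T})^{-1},\qquad S=(I+AA^{\mathrm T})^{-1}A.$$

We have $0\preceq R,R'\preceq I$, $\operatorname{tr}R=\operatorname{tr}R'$ and $SS^{\mathrm T}\preceq R'$. For fixed $(t,c)$ with $\operatorname{tr}R\leqslant\nu$, the bounds

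$$\bar a^{\mathrm T}R\bar a\geqslant\frac{\operatorname{tr}R}n-\frac\nu{4n},\qquad s^{\mathrm T}R's\leqslant\frac{2\nu}n,\qquad |s^{\mathrm T}S\bar a|\leqslant\frac\nu n \tag{13}$$

fail with probability at most $6e^{-\Omega(p^2\nu)}$. The first two follow from (F2). For the third, condition on $|a|$, which determines $s$. Then apply Hoeffding's inequality to the signs, using $\|S^{\mathrm T}s\|^2\leqslant s^{\mathrm T}R's$.

The entries of $R,R',S$ lie in $[-1,1]$. They are rational functions of $(t,c)$ of degree $O(n^2)$, with the positive denominator $\det(I+A^{\mathrm T}A)$. By (F3), rounding them to multiples of $n^{-5}$ gives only $n^{O(d)}$ different triples. A union bound therefore gives (13), up to an additive error $O(n^{-2})$, for all $(t,c)$ with $\operatorname{tr}R\leqslant\nu$.

Now $tz=S\bar a+tR'z$, so

$$|s^{\mathrm T}z|\leqslant\frac{2\nu}{nt}+\sqrt{3\nu/n}\,\|z\|.$$

If $\operatorname{rank}A(c)\leqslant\nu$, let $t\to\infty$. Otherwise choose $t$ with $\operatorname{tr}R=\nu$. Then $t^2\|z\|^2\geqslant\bar a^{\mathrm T}R\bar a\geqslant\nu/(2n)$, which bounds the first term as required. □

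**Lemma 3.** *Let $2\leqslant i\leqslant m$, and fix a procedure that may depend on $\sigma_1$. Let $\mathcal S$ be the event that $\sigma$ is regular and, at the end, $\zeta_j\leqslant\epsilon/\beta$ for all $j\geqslant i$. There is an event $\mathcal G\subset\mathcal S$ with the following properties.*

(a) $\mathbb P(\mathcal S\setminus\mathcal G)\leqslant\exp(-\gamma^{3/4}N)$.

(b) *On $\mathcal G$, $\zeta_j=O^*(\gamma^{1/4}\epsilon)$ for $j>i$, and $\zeta_i=O^*(\|\Pi_Z\hat s_i\|+\gamma^{1/4}\epsilon)$.*

(c) *For every event $\mathcal A$ determined by the transcript and $\sigma_1,\ldots,\sigma_i$,*
$$\mathbb P(\mathcal G\cap\mathcal A)\leqslant e^{O^*(\gamma^{1/2}N)}\,\mathbb P_{i-1}(\mathcal A).$$

**Proof.** Remove the first $i-1$ links and put $B=B_i\cdots B_m$. On $\mathcal S$ we now have $\zeta_j\leqslant\epsilon$ for $j\geqslant i$. By (8), every event $\mathcal B$ determined by the transcript and $\sigma$ satisfies

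$$\mathbb P(\mathcal B)\leqslant e^{O^*(\gamma N)}\,\mathbb E_{i-1}[\Lambda_B1_{\mathcal B}]. \tag{14}$$

Under $\mathbb P_{i-1}$ the transcript is independent of $\sigma_{i+1},\ldots,\sigma_{m+1}$. We shall bound $\Lambda_B$ by densities of product measures for these vectors.

*Step 1: flat vectors.* Put $\ell=\lceil\gamma^2N\rceil$ and

$$\mathcal W=\{w:\ \|w\|\leqslant\epsilon/\gamma^2,\ \|w\|_1\leqslant\sqrt\ell\,\epsilon/\gamma^2\}.$$

Call $f\in Z$ *flat* if $\|f\|\leqslant\epsilon$ and $f^{\mathrm T}w\leqslant\epsilon^2$ for all $w\in\mathcal W$. The $\ell$ largest entries of a flat vector have Euclidean norm at most $\gamma^2\epsilon$. Its other entries have modulus at most $\gamma/\sqrt n$.

Let $\phi$ range over the vectors $a_j,s_j$ with $j>i$, and fix a flat $f_\phi$ for each. Let $\mathbb P^f$ be the product measure with density $D_f\propto\exp(n\sum_\phi f_\phi^{\mathrm T}\phi)$. We claim that

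$$\exp\Bigl(n\sum_\phi\bigl(f_\phi^{\mathrm T}\phi-\tfrac12\|f_\phi\|^2\bigr)\Bigr)\leqslant e^{O^*(\gamma N)}D_f,\qquad \|\mathbb E^f\phi-f_\phi\|=O^*(\gamma\epsilon). \tag{15}$$

Let $\psi$ be the log moment generating function of one coordinate of $\sqrt n(a_j,s_j)$. Its second and third derivatives are $O^*(1)$. Hence

$$|\psi(t)-\tfrac12\|t\|^2|=O^*(\|t\|^2\min\{\|t\|,1\}),\qquad \|\nabla\psi(t)-t\|=O^*(\|t\|\min\{\|t\|,1\}).$$

Apply this to the coordinates $t$ of $\sqrt n(f_{a_j},f_{s_j})$. They satisfy $\sum\|t\|^2=O^*(N)$. By flatness, those with $\|t\|>4\gamma$ contribute only $O^*(\gamma^4N)$ to this sum. This proves (15).

Put $\eta=\gamma^{1/4}\epsilon$. Combine (15) with Hoeffding's inequality on a $1/2$-net of the unit sphere of $Z$. The result is

$$\mathbb P^f\bigl(\|\Pi_Z\phi-f_\phi\|\geqslant\eta/2\text{ for some }\phi\bigr)\leqslant2m\,5^{2k}e^{-\Omega(p\gamma^{1/2}N)}. \tag{16}$$

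*Step 2: a net.* Every $w\in\mathcal W$ has the same projection on $Z$ as a vector of norm at most $2\epsilon/\gamma^2$ with at most $2\ell+2k+1$ nonzero entries.

To see this, put $\alpha=\epsilon/(\gamma^2\sqrt\ell)$ and keep the at most $\ell$ entries of modulus greater than $\alpha$. Consider the polytope of vectors with entries bounded by $\alpha$ that have the same weak signs, $\ell_1$-norm and projection on $Z$ as the remaining part. Replace that part by a vertex of this polytope. A vertex has at most $\ell$ entries of modulus $\alpha$ and at most $2k+1$ other nonzero entries. Its norm is at most $\alpha\sqrt\ell$.

Fix an $\epsilon^2$-net $\mathcal N$ of the set of all such sparse vectors. It does not depend on the transcript, and $\log|\mathcal N|=O^*(\gamma N)$.

*Step 3: link $i$.* Put $z=\Gamma\hat s_i$ and $\xi=\Pi_Z\hat a_{i+1}$. Only transcripts with $\|z\|\leqslant\epsilon$ matter. Let $h$ be the point of the convex set $\Pi_Z\mathcal W$ nearest to $z$, and put $f_0=\rho(z-h)$. For $w\in\mathcal W$,

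$$(z-h)^{\mathrm T}w\leqslant(z-h)^{\mathrm T}h\in[0,\|z\|^2/4].$$

Thus $f_0$ is flat and $\|f_0\|,\|h\|\leqslant\|z\|$. Since $\xi-f_0=(\xi-\rho z)+\rho h$, formula (12) and the Cauchy–Schwarz inequality give

$$E_i\leqslant f_0^{\mathrm T}\hat a_{i+1}-\tfrac12\|f_0\|^2+\tfrac12\min\{\|h\|^2,\|\xi-f_0\|^2\}. \tag{17}$$

Choose $w\in\mathcal N$ with $\|\Pi_Zw-h\|\leqslant\epsilon^2$, and let $D=\hat s_iw^{\mathrm T}+w\hat s_i^{\mathrm T}$. Then $\|D\|\leqslant\gamma$ and $\|D\Pi_Z\|_F\leqslant\|h\|+O(\gamma\epsilon)$. The exponent in (9) is therefore at least

$$n\bigl(z^{\mathrm T}h-\tfrac12\|h\|^2\bigr)-O(\gamma N)\geqslant\tfrac n2\|h\|^2-O(\gamma N).$$

Summing (9) over $\mathcal N$ yields

$$\mathbb E_{i-1}\bigl[e^{n\|h\|^2/2}1_{\|z\|\leqslant\epsilon}\bigr]\leqslant e^{O^*(\gamma N)}. \tag{18}$$

*Step 4: the later links.* Apply (9) and Markov's inequality with $D=\pm ww^{\mathrm T}/(128\epsilon)$, $w\in\mathcal N$. Except with $\mathbb P_{i-1}$-probability $\exp(O^*(\gamma N)-n\epsilon/1024)$, we get $|w^{\mathrm T}\Gamma w|\leqslant\epsilon^2/2$ on $\mathcal N$. By Step 2 this implies

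$$\bigl|\,\|\Pi_Xw\|-\|\Pi_Yw\|\,\bigr|\leqslant\epsilon\qquad\text{for all }w\in\mathcal W. \tag{19}$$

On $\mathcal S$ we have $\Lambda_B\leqslant e^{mN}$. Since $n\epsilon=N/\epsilon$, the transcripts violating (19) contribute at most $e^{-N}$ to (14) for $\mathcal B\subset\mathcal S$.

Assume (19) and let $j>i$. Put $\omega=(\|\Pi_Xv_j\|-\|\Pi_Yv_j\|)_+$. If $\omega>0$, let $x$ be the unit vector along $\Pi_Xv_j$. By the minimax theorem,

$$\min_{y\in Y,\ \|y\|\leqslant1}\ \max_{w\in\mathcal W}(x+y)^{\mathrm T}w=\max_{w\in\mathcal W}\bigl(x^{\mathrm T}w-\|\Pi_Yw\|\bigr)\leqslant\epsilon.$$

For a minimizing $y$ put $f=\omega(x+y)/2$. If $\omega=0$, put $f=0$. Then

$$\|f\|^2\leqslant\omega^2/2,\qquad f^{\mathrm T}v_j-\tfrac12\|f\|^2\geqslant\omega^2/4,\qquad \max_{w\in\mathcal W}f^{\mathrm T}w\leqslant\epsilon^2/2.$$

Define $f'$ from $v_j'$ in the same way, exchanging $X$ and $Y$. The vectors $f_{s_j}=(f+f')/\sqrt2$ and $f_{a_{j+1}}=(f-f')/\sqrt2$ are flat. For $A,A'\geqslant0$ we have $(1-\beta^{-2})A^2-(\beta^2-1)A'^2\leqslant(A-A')_+^2$. Hence (11) gives

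$$E_j\leqslant f_{s_j}^{\mathrm T}\hat s_j+f_{a_{j+1}}^{\mathrm T}\hat a_{j+1}-\tfrac12\bigl(\|f_{s_j}\|^2+\|f_{a_{j+1}}\|^2\bigr),\qquad \|f_{s_j}\|^2+\|f_{a_{j+1}}\|^2\leqslant\tfrac12\zeta_j^2. \tag{20}$$

*Step 5: conclusion.* Let $\mathcal G$ be the part of $\mathcal S$ on which $\|\xi-f_0\|\leqslant\eta$ and $\zeta_j\leqslant4\eta$ for all $j>i$. Returning to the original coordinates gives (b).

On $\mathcal G$, formulas (10), (12) and (17) give

$$\log\Lambda_B\leqslant n\bigl(f_0^{\mathrm T}a_{i+1}-\tfrac12\|f_0\|^2\bigr)+O^*(\gamma^{1/2}N).$$

The vector $f_0$ does not depend on $\sigma_{i+1},\ldots,\sigma_{m+1}$. Integrating over these vectors with (15), and using (14), proves (c).

For (a), assume (19) and put $f_{a_{i+1}}=f_0$ and $f_{s_{m+1}}=0$. Round all the $f_\phi$ to an $\epsilon^2$-net of the flat vectors. For a given transcript there are at most $(3/\epsilon)^{4km}=e^{O^*(\gamma N)}$ resulting tuples. By (10), (15), (17), (20) and regularity,

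$$\Lambda_B\leqslant e^{O^*(\gamma N)}e^{n\|h\|^2/2}D_f\qquad\text{on }\mathcal S.$$

On $\mathcal S\setminus\mathcal G$ the event in (16) occurs for this tuple. This is clear if $\|\xi-f_0\|>\eta$. If $\zeta_j>4\eta$, the second inequality of (20) puts $(\Pi_Z\hat s_j,\Pi_Z\hat a_{j+1})$ at distance more than $4(1-2^{-1/2})\eta$ from $(f_{s_j},f_{a_{j+1}})$.

Sum (16) over the tuples and apply (18) and (14). We obtain

$$\mathbb P(\mathcal S\setminus\mathcal G)\leqslant e^{-N}+\exp\bigl(O^*(\gamma N)-\Omega(p\gamma^{1/2}N)\bigr)\leqslant\exp(-\gamma^{3/4}N).\qquad\square$$

**Theorem 1.** *Assume (6). Run a deterministic $(T+2,b)$-method with subspace queries, given $\sigma_1$, on the test distribution. With high probability, at the end, $\zeta_j\leqslant\epsilon$ for all $j\geqslant J$.*

**Proof.** We connect each query to a harmless random one. Let $g$ be an independent standard Gaussian vector. Consider a nonredundant query $(H,r)$, and let $X,Y,Z$ be the spaces before it.

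Since $\mathbb R^n=Z^\perp\oplus(HX+Y)$, the vector $r$ has a nonzero component in $Z^\perp$. Normalize it and call it $r_1$. Let $r_0$ be the unit vector along $\Pi_{Z^\perp}g$. Join $r_0$ to $r_1$ by a shortest great-circle arc $r_\tau$, $0\leqslant\tau\leqslant1$, and put $H_\tau=(1-\tau)I+\tau H$. The queries $(H_1,r_1)$ and $(H,r)$ produce the same new spaces.

A *test run* follows the method up to a specified query, asks $(H_\tau,r_\tau)$ instead, and stops. If that query is redundant, it just stops. We take $\tau$ from a grid containing $0$ and $1$, with mesh about $\vartheta^2$, where $\vartheta=\exp(-m^2\gamma N)$. There are $e^{O^*(\gamma N)}$ test runs. For fixed $g$, each is a procedure.

*Step 1: linear steps do not cross a link.* Fix $g$ and a test run ending in round $t$. Put $j=2t-1$. Let $\mathcal A$ be the event that

* the regularity bounds hold up to index $j+1$;
* $\zeta_j\leqslant\gamma^{1/5}\epsilon$ at the start of round $t$;
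* $\|\Pi_Z\hat s_{j+1}\|>\gamma^{1/10}\epsilon$ at the end of the run.

We claim that

$$\mathbb P_j(\mathcal A)\leqslant\exp(-\gamma^{1/4}N). \tag{21}$$

Remove the first $j-1$ links. For each $\sigma_{j+1}$, apply (8) with $B=B_j$ to the transcript at the start of round $t$. On $\mathcal A$, formulas (10) and (12) bound $\Lambda_B$ by $\exp(O^*(\gamma^{2/5}N))$. At the cost of such a factor, we may replace $B_jL_0$ by $\tilde BL_0$.

Now fix $L_0$. The earlier transcript and the program of round $t$ are then fixed, while $\sigma_{j+1}$ has its original law. The range of $\tilde B-I$ lies in a space $W$ spanned by a fixed vector and a fixed linear image of $a_{j+1}$.

The answer of $\tilde BL_0$ to $(H,r)$ has the form $(x_0+w,y_0+w')$, where $w,w'\in W$ and $(x_0,y_0)$ is the answer of $L_0$ to $(H,r-Hw-w')$. So, once four scalars are specified, the answer is a fixed affine function of $r$ and $a_{j+1}$. A scaling step uses one scalar. The vector $r_\tau$ is a combination of $g$, $r$, the earlier answers and their images under fixed matrices.

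Consequently every vector of the final $Z$, in the original coordinates, belongs to a fixed polynomial family as in Lemma 2, with $O(k)$ variables and degree $O(k)$. Apply that lemma with $\nu$ a small constant times $\gamma^{1/5}N$. This gives

$$\mathbb P_j(\mathcal A)\leqslant\exp\bigl(O^*(\gamma^{2/5}N)-\Omega(p^2\gamma^{1/5}N)\bigr),$$

which proves (21).

Combine (21) with Lemma 3 for $i=2t$, and take a union bound over the test runs. With high probability, the following holds for every $t$ and every test run ending in round $t$. If $\zeta_{2t-1}\leqslant\gamma^{1/5}\epsilon$ at the start of the round, then at the end of the run

$$\max_{l\geqslant2t}\zeta_l\leqslant\frac\epsilon\beta\quad\Longrightarrow\quad\max_{l\geqslant2t}\zeta_l\leqslant\frac\epsilon{4\beta}\ \text{ and }\ \max_{l>2t}\zeta_l\leqslant\gamma^{1/5}\epsilon. \tag{22}$$

*Step 2: there are no jumps.* Let $x_\tau,y_\tau$ be the components in $Z^\perp$ of the answer to $(H_\tau,r_\tau)$. These two orthogonal vectors are what the query adds to $Z$.

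For $\tau=0$ their directions are uniform in $L\cap Z^\perp$ and $L^\perp\cap Z^\perp$. The expected increase of $\sum_l\zeta_l^2$ is thus $O(m/n)$. By Markov's inequality and $k=O(\gamma^4N)$, with high probability no test query with $\tau=0$ increases any $\zeta_l$ by more than $\epsilon/(4\beta)$.

Eliminating the components in $Z$ from (5) gives $\tilde Hx_\tau+y_\tau=r_\tau$. Here $\tilde H$ is a Schur complement on $Z^\perp$, with eigenvalues in $[1/\kappa,\kappa]$. Therefore

$$\|\Pi_Lr_\tau\|\leqslant\kappa\|x_\tau\|,\qquad \|\Pi_{L^\perp}\tilde H^{-1}r_\tau\|\leqslant\kappa\|y_\tau\|.$$

The squared projection of a unit vector on a uniform $d$-dimensional subspace of $\mathbb R^{2d}$ has the beta law with parameters $d/2,d/2$. So the projection has norm at most $\alpha$ with probability at most $(2\alpha)^d$. Given $\sigma$, $g$ and the earlier transcript, Lemma 1(a) bounds the density of $L$ by $\kappa^{nk}\beta^{2mn}$. Hence

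$$\mathbb P\bigl(\min\{\|x_\tau\|,\|y_\tau\|\}\leqslant\vartheta\bigr)\leqslant2\kappa^{nk}\beta^{2mn}(2\kappa^2\vartheta)^{n/4}\leqslant\vartheta^{n/8}.$$

With high probability this happens in no test run. The answers are $O(\kappa^4)$-Lipschitz in $\tau$. The directions of $x_\tau$ and $y_\tau$ then change by $O(\kappa^4\vartheta)$ between neighbouring grid points. Each $\zeta_l$ thus changes by less than $\epsilon/(4\beta)$.

*Step 3: induction.* We show that $\zeta_l\leqslant\gamma^{1/5}\epsilon$ for $l\geqslant2t-1$ at the start of round $t$. For $t=1$ we have $Z=0$.

Suppose that it holds for $t$, and that $\max_{l\geqslant2t}\zeta_l\leqslant\epsilon/(4\beta)$ before some nonredundant query of this round. The latter is true before the first such query. By Step 2, the premise of (22) holds at $\tau=0$. By Step 2 again, its conclusion at one grid point implies its premise at the next. So its conclusion holds at $\tau=1$, that is, after the actual query.

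Repeating this through the round proves the assertion for $t+1$. After $T+2$ rounds we obtain the theorem. □

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $n\geqslant Cb(T+\log n)^C$ be even. For every randomized $(T,b)$-method with Newton queries there are a starting point $u^0$ and an LCP, with $M$ symmetric positive definite of condition number at most $4900T^2$, such that with probability at least $0.9$ the output $u$ satisfies*

$$\|u-u^*\|_G\geqslant\frac12\|u^0-u^*\|_G,\qquad \|e(u)\|\geqslant\frac{\|u^0-u^*\|_G}{280\,T}. \tag{23}$$

**Proof.** It suffices to fix the random choices of the method and prove (23) with probability $0.9$ for a random instance. Averaging then gives a single instance. Draw $L$ from the test distribution and put

$$\lambda=\frac1{10J},\qquad M=\lambda\Pi_L+\lambda^{-1}\Pi_{L^\perp},\qquad u^0=\tfrac12\hat a_1,\qquad q=-(I+M)u^0.$$

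Write $v=x+\lambda y$ with $x\in L$ and $y\in L^\perp$. Then $Mv=\lambda x+y$, and (2) becomes

$$(I-K+\lambda K)x+\bigl(\lambda(I-K)+K\bigr)y=r.$$

The two coefficient matrices commute and are positive definite. Dividing by the second gives a subspace query with $\kappa=1/\lambda$. This simulation preserves rounds, and (6) holds after enlarging $C$.

Add a first round that computes $Mu^0$, and hence $q$, and a last round that computes $Mu$. Theorem 1 applies, and $z:=(I+M)u+q$ lies in the final $Z$.

Put $\theta=(1-\lambda)/(1+\lambda)$ and $Q=2\Pi_L-I$, so that $(I-M)(I+M)^{-1}=\theta Q$. Then $u-(Mu+q)=\theta Qz+\hat a_1$, and therefore

$$2e(u)=z-F(z),\qquad F(z):=|\theta Qz+\hat a_1|.$$

The map $F$ is a $\theta$-contraction. Its fixed point $z^*$ satisfies $\|z-z^*\|=\|u-u^*\|_G$ and $\|z^*\|=\|u^0-u^*\|_G$.

Let $\bar z=\sum_{j\leqslant m}\theta^{j-1}\hat s_j$. By (7), $Q\hat s_j=\hat a_{j+1}+O(1/\beta)$. Also $\theta^m\leqslant e^{-\sqrt m}$. By regularity,

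$$\theta Q\bar z+\hat a_1=\sum_{j\leqslant m}\theta^{j-1}a_j+O(m^{-5}).$$

The vectors $|\sum\theta^{j-1}a_j|$ and $\sum\theta^{j-1}|a_j|$ differ only where supports overlap. Their mean squared distance is at most $2m^2p$. Moreover $|a_j|=\sqrt{1-p}\,s_j+\sqrt{p/n}\,\mathbf 1$. So with high probability $\|F(\bar z)-\bar z\|=O(1/m)$. Since $1-\theta\geqslant\lambda\geqslant m^{-1/2}$, we get $\|z^*-\bar z\|=O(m^{-1/2})$, while $\|\bar z\|\geqslant1$.

Let $w=\sum_{j=J}^m\theta^{j-1}\hat s_j$. Since $\theta^J\geqslant0.8$, we have $\|w\|\geqslant0.79\|\bar z\|$. Theorem 1 gives $\|\Pi_Zw\|\leqslant\sqrt m\,\epsilon\|w\|$. Hence

$$\|z-\bar z\|\geqslant\frac{\bar z^{\mathrm T}(w-\Pi_Zw)}{\|w\|}\geqslant0.78\|\bar z\|.$$

This proves the first inequality of (23). The second follows from $2\|e(u)\|\geqslant(1-\theta)\|z-z^*\|$ and $J\leqslant7T$. □

The matrix in this proof has only two eigenvalues, so equations with $M$ alone are trivial. The difficulty comes from their interaction with the orthant. The same subspace gives a hard linear program.

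**Theorem 3.** *Assume (6), with $n$ even. For every randomized $(T,b)$-method with subspace queries there are a subspace $L$ and a vector $d\in\{0,1\}^n$, the latter given to the method, with the following properties. The system*

$$x\in L,\qquad d-2m^{-1/2}\mathbf 1\leqslant x\leqslant3m\mathbf 1,\qquad \mathbf 1^{\mathrm T}x\leqslant m^{-1/2}n \tag{24}$$

*has a solution whose $\ell_\infty$-neighbourhood of radius $m^{-1/2}/2$ satisfies all the inequalities. With probability at least $0.9$, the output of the method does not solve (24).*

**Proof.** Again fix the random choices of the method and use the test distribution, now with $d=|\sigma_1|$. All estimates below hold with high probability.

Put $c_j=1-(j-1)/m$ and

$$\bar x=\sum_{j=1}^mc_j\bigl(|\sigma_j|-p\mathbf 1+\sigma_{j+1}\bigr).$$

Since $\log n\leqslant\sqrt m$, a union bound shows that no coordinate lies in more than $\sqrt m$ of the supports. We have $c_j|\sigma_j|+c_{j-1}\sigma_j\geqslant-|\sigma_j|/m$ for $2\leqslant j\leqslant m+1$. Therefore

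$$d-(m^{-1/2}+mp)\mathbf 1\leqslant\bar x\leqslant2\sqrt m\,\mathbf 1.$$

Chebyshev's inequality gives $|\mathbf 1^{\mathrm T}\bar x|\leqslant n/m$. By (7) and regularity, $r=\bar x-\Pi_L\bar x$ has norm $O(m^{-5}\sqrt{pn})$.

The component of $r$ in the span of the $a_j,s_j$ has entries $O(m^{-4})$, because these vectors are nearly orthonormal and have entries bounded by $(pn)^{-1/2}$. Given $\sigma$, the other component has a rotationally invariant law in the orthogonal complement. Its entries are therefore $O(\sqrt{(\log n)/n}\,\|r\|)=O(m^{-4})$. Thus $\Pi_L\bar x$ is a solution with the stated margin.

Now append the query $(I,x)$, where $x$ is the output. Suppose that $x$ solves (24). Then $x\in X$ and $\|x\|\leqslant3m\sqrt n$. Put

$$\bar y=|\sigma_1|+\sum_{j=2}^J(|\sigma_j|-\sigma_j)\geqslant0.$$

We have $\bar y^{\mathrm T}d\geqslant pn/2$ and $\mathbf 1^{\mathrm T}\bar y\leqslant2Jpn$. The lower bounds in (24) give

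$$\bar y^{\mathrm T}x\geqslant pn\bigl(\tfrac12-4Jm^{-1/2}\bigr). \tag{25}$$

On the other hand,

$$\bar y=\sqrt{pn}\Bigl(\sqrt2\sum_{j<J}v_j'+\hat s_J+O(m^{-5})\Bigr)+Jp\mathbf 1.$$

Using (7), Theorem 1 and the last inequality of (24), we obtain

$$\bar y^{\mathrm T}x\leqslant O(m^{-5})\sqrt{pn}\,\|x\|+Jm^{-1/2}pn\leqslant pn\bigl(O(1/m)+Jm^{-1/2}\bigr).$$

Since $Jm^{-1/2}\leqslant7/\sqrt{C_0}$, this contradicts (25). □

## 4. Extensions and conclusions

By (4) and Theorem 2, the best worst-case relative residual of a $(T,b)$-method is of exact order $1/T$ whenever $n\geqslant Cb(T+\log n)^C$. In this range the anchored form (3) of He's step is optimal up to a constant factor, although it solves only one system per round, always with the matrix $I+M$. Since the hard matrices are symmetric, the lower bound also holds for convex quadratic minimization over the orthant.

A method can read all of $M$ in $\lceil n/b\rceil$ rounds. Theorem 2 shows that this is optimal up to a fixed power. If $n/b$ exceeds a sufficiently large power of $\log n$, the worst-case number of rounds needed to halve the error in a positive definite LCP is $(n/b)^{\Theta(1)}$.

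For linear programming, fix $\delta>0$. Theorem 3 gives $n^{\Omega(\delta)}$ rounds when $b\log(2\kappa)\leqslant n^{1-\delta}$. In particular, for $b=1$, every randomized method needs $n^{\Omega(1)}$ weighted least-squares solves, even if its weights range between $e^{-\sqrt n}$ and $e^{\sqrt n}$.

These are bounds on information. They do not restrict algorithms that inspect the whole matrix, and Theorem 3 does not cover unbounded weights. The exponent obtained from the proof is small. We have not determined whether a randomized method with one solve per round can improve on the order $\sqrt n$ of interior-point methods.
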